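\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amsfonts}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\eps{\varepsilon}
\def\se{\sigma_{\rm ess}}
\def\dist{{\rm dist}}
\def\en#1{\|#1\|_{\rm e}}

\title{Transverse electric scattering on objects with discontinuous permittivity:
a two-point regularizer and its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonvanishing H\"older continuous permittivity, the domain integral operator of transverse electric scattering is reduced to `identity plus compact' by the same operator with the reciprocal permittivity. We show that, among bounded permittivities with bounded reciprocal, this holds exactly for those of vanishing mean oscillation. We then construct a regularizer in which the static Green's tensor is divided by the mean of the permittivities at the source and observation points. Suppose that on small discs the medium is asymptotically two-valued, with a straight or circular interface. Then the essential spectrum is the closure of the set of local values and midpoints of jumps, and the new regularizer works whenever the operator is Fredholm. For any bounded measurable permittivity whose two-point means stay away from zero, this geometric condition is also necessary, and the essential norm of the defect is bounded by a power of the deviation from it. The results extend to nonmagnetic objects in three dimensions, with planes as model interfaces. There the necessity is proved for permittivities with range in an open half-plane bounded by a line through the origin.
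\end{abstract}

\begin{keywords}
Domain integral equation, TE scattering, discontinuous permittivity, essential spectrum, regularizer, commutator
\end{keywords}

\begin{AMS}
78A45, 45E10, 47A53, 42B20, 65F08
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A TWO-POINT REGULARIZER}{A TWO-POINT REGULARIZER}

\section{Introduction}
Scattering on a strongly inhomogeneous object is conveniently described by the domain integral equation (DIE). The radiation condition is built in, and the operator consists of one multiplication and one convolution, so that it can be applied with the FFT. In the transverse electric (TE) case and in three dimensions, however, the kernel is strongly singular. The operator $A(\eps)$, where $\eps$ is the relative permittivity, then has a nontrivial essential spectrum, which no deflation of finitely many eigenvalues can remove. One needs a regularizer, i.e., an operator $R$ such that $RA-I$ is compact.

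Following the three-dimensional analysis of Budko and Samokhin \cite{BS}, Zouros and Budko \cite{ZB} treated the TE case with H\"older continuous $\eps$. They found that the essential spectrum is the range of $\eps$ and that $A(1/\eps)$ is a regularizer. Jumps were subsequently studied by boundary integral methods. Costabel, Darrigrand, and Sakly determined the essential spectrum for a homogeneous body with a smooth boundary \cite{CDS12}. For planar Lipschitz bodies they expressed it through that of the double-layer operator \cite{CDS15}, to which a corner contributes an interval \cite{PP}. Costabel \cite{Co} gave a Fredholm criterion for the acoustic analogue with a $C^1$ coefficient inside a smooth boundary. The appearance of the midpoint of a jump in the spectrum is known from these papers. Matoussi and Sakly \cite{MS} constructed an explicit regularizer for a homogeneous obstacle with a smooth boundary. All these works start from a given interface of some regularity.

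In this paper we start from an arbitrary bounded measurable complex $\eps$. In the TE case, if $|\eps(x)+\eps(y)|$ is bounded below, our regularizer is
\begin{align}\label{intro}
R=I-W(A-I),\qquad
Wf(x)={\rm p.v.}\int_D\frac{4\,G(x-y)}{\eps(x)+\eps(y)}\,f(y)\,{\rm d}y,
\end{align}
where $G$ is the static Green's tensor. The formula involves no interface, normal, or trace. Its performance is governed by a number $\delta(\eps)$, the limiting mean-square distance, on small discs, from $\eps$ to two-valued functions with a straight or circular interface. We prove that the essential norm of $RA-I$ is at most $C\delta(\eps)^\gamma$, with $\gamma>0$, and that it can be small only if $\delta(\eps)$ is small. Thus (\ref{intro}) is a regularizer if and only if $\delta(\eps)=0$ (Theorem~\ref{thA}).

When $\delta(\eps)=0$ we also find the essential spectrum exactly. In that case the lower bound on $|\eps(x)+\eps(y)|$ can be dropped: with a cut-off denominator, (\ref{intro}) works whenever $A$ is Fredholm (Theorem~\ref{thB}). The reciprocal rule of \cite{ZB} holds precisely when $1/\eps$ is bounded and $\eps$ has vanishing mean oscillation (Theorem~\ref{thC}). The proofs cover nonmagnetic three-dimensional objects too, with planes as model interfaces and a half-plane condition on the values of $\eps$ in the converse part of Theorem~\ref{thA}.

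Several of our tools are borrowed. We use band operators and limit operators in the manner of \cite{RRS}, Haar expansions of singular integrals in the manner of \cite{BCR}, and a modulation argument from the theory of H-measures \cite{Ta}. The inclusion of the spectra of blow-up models in the essential spectrum appears, for the Neumann--Poincar\'e operator, in \cite{LST}. Our main step, Proposition~\ref{comm}, is a quadratic counterpart of Uchiyama's theorem on compact commutators \cite{Uc}. For the indicator of a quasidisc it is closely related to the known compactness criterion for the Grunsky operator \cite{Jo,Sh}.

\section{Domain integral equation}
Let $d=2$ or $3$. Throughout, $\eps:\R^d\to\C$ is measurable, $|\eps|\le M$, and the contrast $\chi=\eps-1$ has compact support in a bounded open set $D$. This does not restrict the object, since $D$ can be enlarged. Constants $C$ may depend on $M$. For $d=2$ the TE operator of \cite{ZB} acts on $L_2(D)^3$ by
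\begin{align}\label{die}
A\begin{bmatrix}E\\H_3\end{bmatrix}
=\begin{bmatrix}E+\frac1d\chi E+{\rm p.v.}\,G*(\chi E)\\H_3\end{bmatrix}
+K\begin{bmatrix}\chi E\\ \chi_{\rm m}H_3\end{bmatrix}.
\end{align}
Here $\chi_{\rm m}$ is a bounded magnetic contrast, $K$ has a kernel of size $O(|x-y|^{1-d})$ and is compact, and
\[
G(z)=\frac{\Theta(z)}{|{\mathbb S}^{d-1}|\,|z|^{d+2}},\qquad \Theta(z)=|z|^2I-d\,zz^T .
\]
For $d=3$ we take a nonmagnetic object, whose operator is (\ref{die}) without $H_3$ \cite{BS}.

We write $Y\simeq Y'$ if $Y-Y'$ is compact, and $\en{Y}$ for the distance from $Y$ to the compact operators, which is the norm in the Calkin algebra. The essential spectrum $\se(Y)$ is the set of $\lambda$ for which $Y-\lambda$ is not Fredholm.

On ${\mathcal H}=L_2(\R^d)^d$ the operator $Q=\frac1dI+{\rm p.v.}\,G*$ has the symbol $\xi\xi^T/|\xi|^2$ and is the orthogonal projector onto gradients. Put
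\[
P=I-Q,\qquad S=Q-P,\qquad \tilde b=SbS
\]
for a bounded scalar multiplier $b$. Then $S=S^*=S^{-1}$, and $S$ commutes with translations and dilations. The operator
\[
m=\tfrac12(\eps+\tilde\eps)=Q\eps Q+P\eps P
\]
commutes with $Q$. Transposition with respect to the bilinear form $\int f\cdot g$ fixes $Q$ and all scalar multipliers. Hence, if $m-\lambda$ is left invertible modulo compact operators, it is Fredholm.

To define the regularizer, take a smooth function $\phi$ on $\C=\R^2$ supported in $|z|<M+1$. Its Fourier series gives, for $|s|,|t|\le M$,
\begin{align}\label{series}
\phi\Big(\frac{s+t}2\Big)=\sum_{n\in{\mathbb Z}^2}c_nu_n(s)u_n(t),\qquad
\sum_n(1+|n|)|c_n|\le C\|\phi\|_{C^3},
\end{align}
with $u_n(s)=\exp(i\pi n\cdot s/(2M+2))$. The series $W=\sum c_nu_n(\eps)Su_n(\eps)$ converges in norm. The truncations of $S$ are uniformly bounded and converge strongly, so
\begin{align}\label{W}
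Wf(x)=\Big(\frac2d-1\Big)\phi(\eps(x))f(x)
+2\,{\rm p.v.}\!\int\phi\Big(\frac{\eps(x)+\eps(y)}2\Big)G(x-y)f(y)\,{\rm d}y .
\end{align}
We set
\begin{align}\label{R}
R=I-W(A-I),
\end{align}
where $W$ is restricted to $D$ and is zero on $H_3$.

It suffices to study $A_0=I+Q\chi$ and $R_0=I-WQ\chi$ on ${\mathcal H}$. Indeed, let $\zeta\in C_c(D)$ equal one near the support of $\chi$. Then $(1-\zeta)Q\chi$ and $(1-1_D)W\zeta$ are Hilbert--Schmidt. Thus $A,R$ differ from $A_0,R_0$ only by compact terms and identity direct summands. The point $1$ lies in both essential spectra, because $\chi$ vanishes on an open part of $D$. Since $A_0=P+Q\eps$ is triangular with respect to $Q{\mathcal H}\oplus P{\mathcal H}$,
\begin{align}\label{tri}
\se(A)=\se(A_0)=\{1\}\cup\se(Q\eps Q|_{Q{\mathcal H}})\subset\{1\}\cup\se(m).
\end{align}
Moreover, $Q\chi A_0=mQ\chi$ and $SQ=Q$, whence
\begin{align}\label{defect}
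R_0A_0-I=(I-Xm)Q\chi,\qquad X=WS=\sum_nc_nu_n(\eps)u_n(\tilde\eps).
\end{align}

We call a function {\it elementary} if it equals $\beta+(\alpha-\beta)1_\Omega$, where $\alpha,\beta\in\C$ and $\Omega$ is a half-space or, if $d=2$, a disc. Define
\begin{align}\label{delta}
\delta(\eps)=\limsup_{r\to0}\ \sup_{x\in\R^d}\ \inf_{a\ {\rm elementary}}
\Big(\frac1{|B(x,r)|}\int_{B(x,r)}|\eps-a|^2\Big)^{1/2}.
\end{align}
One may assume $|a|\le M$ here. Vanishing mean oscillation (VMO) means that (\ref{delta}) is zero already with constant $a$.

A {\it tangent} of $\eps$ is a limit in $L_{2,\rm loc}$ of a sequence $\eps(x_n+r_n\,\cdot)$ with $r_n\to0$. The elementary functions bounded by $M$ form a compact subset of $L_{2,\rm loc}$. So if $\delta(\eps)=0$, every such sequence has a subsequence converging to an elementary tangent. In that case we put
\[
\Lambda=\mbox{closure of }\{\alpha,\ \beta,\ \tfrac12(\alpha+\beta):\ \alpha,\beta\mbox{ are the values of a tangent}\}.
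\]
Lebesgue points show that $\Lambda$ contains the essential range of $\eps$. For any $\eps$ we put
\[
\Sigma=\{\tfrac12(s+t):\ s,t\mbox{ lie in the essential range of }\eps\}.
\]

\section{Operator, commutator, and local geometry}
The symbol calculus used in \cite{ZB} rests on $\tilde\eps\simeq\eps$. In view of (\ref{defect}) it is enough that $\eps$ and $\tilde\eps$ commute modulo compact operators. We therefore compare $\delta(\eps)$ with
\[
\kappa(\eps)=\max\big\{\en{[b_1,\tilde b_2]}:\ b_1,b_2\in\{{\rm Re}\,\eps,\ {\rm Im}\,\eps\}\big\}.
\]
The starting point is the classical method of images.

\begin{lemma}\label{images}
Let $e=1_\Omega$, with $\Omega$ as above. Then $T=QeQ$ has the spectrum $\{0,\frac12,1\}$ on $Q{\mathcal H}$. Moreover, $PeQ(2T-I)=0$ and $[e,\tilde e]=0$.
\end{lemma}

\begin{proof}
The quadratic form of $T$ at $\nabla u$ is $\int_\Omega|\nabla u|^2$. M\"obius maps preserve planar Dirichlet integrals, so we may take $\Omega$ to be a half-space. The functions with finite Dirichlet integral split into those vanishing on $\Omega$, those vanishing off $\Omega$, and those harmonic on both sides. The splitting is orthogonal for the integrals over $\Omega$ and over $\R^d$. Functions of the third kind are even under reflection in $\partial\Omega$. Hence $T$ equals $0$, $1$, and $\frac12$ on three nonzero summands.

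Since $(PeQ)^*PeQ=T-T^2$, it follows that $P(eSe)Q=PeQ(2T-I)=0$. The self-adjoint operator $eSe$ therefore commutes with $S$, and $[e,\tilde e]=[eSe,S]=0$.
\end{proof}

To pass from models to general media we use the Haar basis of ${\mathcal H}$. Let ${\mathbb E}_j$ average over the dyadic cubes $q$ of generation $j$, which have side $\ell(q)=2^{-j}$, and let $\Delta_j={\mathbb E}_{j+1}-{\mathbb E}_j$. A bounded operator is {\it $N$-banded} if its entries between Haar functions of $q$ and $q'$ vanish unless
\[
{\rm diam}(q\cup q')\le2^N\min\{\ell(q),\ell(q')\}.
\]
The product of an $N$-banded and an $N'$-banded operator is $(N+N'+1)$-banded. Let $\rho_N(Y)$ be the distance in $\en{\cdot}$ from $Y$ to the $N$-banded operators. Let $\tau(Y)=\limsup\|Yh\|$ as $h$ runs through an enumeration of the Haar basis.

\begin{lemma}\label{band}
For every bounded $Y$ and integers $N\ge2L\ge2$, with an absolute constant $C$,
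\begin{align}\label{test}
\en{Y}\le4\rho_L(Y)+CL\big(\rho_N(Y)+2^{CN}\tau(Y)\big).
\end{align}
If $N\ge1$, $|b|\le M$, and $b$ is constant outside a compact set, then
\begin{align}\label{rho}
\rho_{2N+2}(S)\le C2^{-N/4},\qquad \rho_{N+1}(b)\le C\big(\delta(b)+2^{-N/2}\big).
\end{align}
\end{lemma}

\begin{proof}
Put $Y_k=\sum_j\Delta_{j+k}Y\Delta_j$. Average the conjugates of $Y$ by the unitaries $\sum_j\exp(ijt)\Delta_j$ against the de la Vall\'ee Poussin kernel, whose $L_1$ norm is at most $3$. This gives $\sum_{|k|\le2L}v_kY_k$, with $0\le v_k\le1$ and $v_k=1$ for $|k|\le L$. The averaging preserves compactness and fixes $L$-banded operators. Hence
\[
\en{Y}\le4\rho_L(Y)+\sum_{|k|\le2L}\en{Y_k}.
\]
Fix $k$ and $\psi\in C_c^\infty(\R^d)$, with $0\le\psi\le1$ and $\psi=1$ on the unit ball. Let $Y_k'$ be obtained by multiplying the entries of $\Delta_{j+k}Y\Delta_j$ by $\psi(2^{j-N}(x_q-x_{q'}))$, where $x_q$ is the center of $q$. By Fourier inversion, on each block this is an integral of conjugations by diagonal unitaries against $\hat\psi$. The blocks are mutually orthogonal. So the map $Y\mapsto Y_k-Y_k'$ has norm at most $C$. It preserves compactness and annihilates $N$-banded operators, which gives $\en{Y_k-Y_k'}\le C\rho_N(Y)$. Each row and column of $Y_k'$ has at most $2^{CN}$ nonzero entries. Discarding finitely many columns and applying Schur's test, we get $\en{Y_k'}\le2^{CN}\tau(Y)$. This proves (\ref{test}).

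A Haar function $h$ of the unit cube satisfies $|\hat h(\xi)|\le C\min\{|\xi|,\prod_i(1+|\xi_i|)^{-1}\}$. Thus the periodizations of $|\xi|^{\pm1/2}|\hat h|^2$ are bounded, and $\||\xi|^{\pm1/4}\hat f\|\le C2^{\pm j/4}\|f\|$ for $f\in\Delta_j{\mathcal H}$. It follows that $\|S_k\|\le C2^{-|k|/4}$. For separated cubes, the zero mean of the Haar functions bounds the entries of $S$ by
\[
C|q|^{1/2}|q'|^{1/2}\min\{\ell(q),\ell(q')\}\,\dist(q,q')^{-d-1}.
\]
By Schur's test, the entries of $S_k$ with $\dist(q,q')>2^N\max\{\ell(q),\ell(q')\}$ form an operator of norm at most $C2^{-N-|k|}$. Removing these entries and all $S_k$ with $|k|>N$ proves the first bound in (\ref{rho}).

The part of the multiplier $b$ on the diagonals $k>N$ is the orthogonal sum
\[
\Pi f=\sum_j(\Delta_{j+N}b)\,{\mathbb E}_jf,\qquad
\|\Pi f\|^2=\sum_q\mu_q|f_q|^2,\qquad \mu_q=\int_q|\Delta_{j(q)+N}b|^2,
\]
where $f_q$ is the mean over $q$ and $j(q)$ is its generation. Since $\sum_q\mu_q<\infty$, the terms with $j<j_0$ form a Hilbert--Schmidt operator for every $j_0$. A circle or hyperplane meets $O(2^{N(d-1)})$ of the subcubes $N$ generations below a cube $q_0$. Comparing $b$ with an elementary function, we obtain, uniformly as $\ell(q_0)\to0$,
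\[
\sum_{q\subset q_0}\mu_q=\int_{q_0}|b-{\mathbb E}_{j(q_0)+N}b|^2
\le C\big(\delta(b)^2+2^{-N}+o(1)\big)|q_0| .
\]
The dyadic Carleson embedding theorem says that if $\sum_{q\subset q_0}\mu_q\le\mu|q_0|$ for all $q_0$, then $\sum\mu_q|f_q|^2\le4\mu\|f\|^2$. Applying it to the terms with $j\ge j_0$ and letting $j_0\to\infty$ gives $\en{\Pi}\le C(\delta(b)+2^{-N/2})$. The part with $k<-N$ is the adjoint of the same operator for $\bar b$. The rest couples only nested cubes and is $(N+1)$-banded.
\end{proof}

Consider now $Y=[b_1,\tilde b_2]$ from the definition of $\kappa$, and write $\delta=\delta(\eps)$. To estimate $\tau(Y)$, rescale the cube of a Haar function $h$ to the unit cube. Along distinct cubes with sides bounded below, the rescaled $\eps$ tends to $1$ in $L_{2,\rm loc}$. For shrinking cubes we use (\ref{delta}). In either case, for fixed $t\ge1$, the rescaled $\eps$ is within $Ct^{d/2}(\delta+o(1))$ of an elementary $a$ in $L_2(B(0,t))$.

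The commutator formed with $a$ is zero by Lemma~\ref{images}. Replacing one factor at a time, we bound $\|Yh\|$ by four terms $C\|(\eps-a)g\|$, where $g$ is obtained from $h$ by applying $S$ and bounded multipliers at most three times. The operator $S$ is bounded on $L_4$ and on $L_2$ with the Muckenhoupt weight $1+|x|$ \cite{St}. Hence $\|g\|_{L_4}\le C$, and the $L_2$ norm of $g$ outside $B(0,t)$ is at most $Ct^{-1/2}$. H\"older's inequality gives
\[
\tau(Y)\le C\inf_{t\ge1}\big(\delta^{1/2}t^{d/4}+t^{-1/2}\big)\le C\delta^{1/6}.
\]
Apply (\ref{rho}) to each factor of $Y$, and then (\ref{test}) with $N=2L$. With absolute constants $C_1,C_2>0$ we find
\[
\en{Y}\le CL\big(\delta+2^{-L/C_1}+2^{C_2L}\delta^{1/6}\big).
\]
For small $\delta>0$ choose $2^{C_2L}$ comparable to $\delta^{-1/12}$, and for $\delta=0$ let $L\to\infty$. As $\kappa\le2M^2$ in any case, there is an absolute $\gamma_0>0$ such that
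\begin{align}\label{upper}
\kappa(\eps)\le C\delta(\eps)^{\gamma_0}.
\end{align}

The converse requires two steps, since rescalings of a measurable function may oscillate and have no strong limit. We first show that a small commutator excludes this.

\begin{lemma}\label{noosc}
Let $b_n$ be real and uniformly bounded, and let $\|[b_n,\tilde b_n]1_B\|\to0$ for every ball $B$. Then a subsequence of $b_n$ converges in $L_{2,\rm loc}$.
\end{lemma}

\begin{proof}
Passing to a subsequence, assume that $b_n\to b$ and $o_n^2\to\sigma$ weakly$^*$ in $L_\infty$, where $o_n=b_n-b$. We must show that $\sigma=0$. Fix a test field $\varphi$ and put $h_n=o_n\varphi$. Along a further subsequence we have the weak limits
\[
h_n\rightharpoonup0,\qquad b_nh_n\rightharpoonup v=\sigma\varphi,\qquad
b_nSh_n\rightharpoonup u,\qquad b_nSb_nh_n\rightharpoonup u' .
\]
For $\psi\in C_c^\infty$ the commutator $K_\psi=[S,\psi]$ is compact \cite{Uc}. The hypothesis gives $[[b_n,\tilde b_n],\psi]h_n\to0$, that is,
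\[
\big(b_nK_\psi b_nS+b_nSb_nK_\psi-K_\psi b_nSb_n-Sb_nK_\psi b_n\big)h_n\to0 .
\]
By compactness, $b_nK_\psi u-K_\psi u'-Sb_nK_\psi v\to0$ in norm. Subtracting the weak limit, we get $o_nK_\psi u-So_nK_\psi v\to0$. Apply $Q$ and $P$. For both pairs $(F,g)=(Q,u-v)$ and $(P,u+v)$, and all $\psi$, the field $K_\psi g$ then belongs to the closed subspace
\[
{\mathcal N}=\{f\in{\mathcal H}:\ \|F(o_nf)\|\to0\}.
\]

Since $o_nf\rightharpoonup0$ and $[F,\psi]$ is compact, ${\mathcal N}$ is invariant under multiplication by test functions. Being closed, it is also invariant under multiplication by plane waves. Take $\psi=\zeta\exp(it\xi\cdot x)$, with $\zeta\in C_c^\infty$ and $|\xi|=1$. As $t\to\infty$,
\[
\exp(-it\xi\cdot x)K_\psi g\to(2\xi\xi^T-I)\zeta g-\zeta Sg\quad\mbox{in }{\mathcal H}.
\]
Subtract these limits for two directions and let $\zeta\to1$. The differences $\xi\xi^T-\xi'\xi'^T$ span the real symmetric traceless matrices. So $Z_ig\in{\mathcal N}$ for a basis $Z_i$ of that space.

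For every real $\eta\ne0$ the vectors $Z_i\eta$ span $\R^d$. The symbol $F(\xi)$ is a nonzero real orthogonal projector, so $|z|^2\le C\sum_i|F(\xi)Z_iz|^2$ for $z\in\C^d$ and $|\xi|=1$. By Plancherel's theorem,
\[
\|o_ng\|^2\le C\sum_i\|F(o_nZ_ig)\|^2\to0 .
\]
This holds for $g=u\pm v$. Therefore $0=\lim\|o_nv\|^2=\int\sigma^3|\varphi|^2$, and $\sigma=0$.
\end{proof}

The second step identifies the limits.

\begin{lemma}\label{rigid}
If $e$ is the indicator of a measurable set and $[e,\tilde e]=0$, then $e$ is elementary.
\end{lemma}

\begin{proof}
Assume that $e$ is not constant. The operator $eSe$ commutes with $Q$, so $eSe\nabla\varphi$ is orthogonal to divergence-free fields for every real test function $\varphi$. Let $\psi$ be a test function with support disjoint from that of $\varphi$. Then
\[
\int e\,(V_l\,\partial_k\psi-V_k\,\partial_l\psi)=0,\qquad V=G*(e\nabla\varphi).
\]
Away from the origin the columns of the symmetric matrix $G$ have zero curl and divergence. Integrating by parts in both variables, we obtain the distributional identity
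\begin{align}\label{wedge}
\nabla e(x)\wedge\Theta(x-y)\nabla e(y)=0
\end{align}
for $x\ne y$. It holds on all of $\R^{2d}$. Indeed, cut a test function off to $|x-y|<t$. Since $\Theta$ is homogeneous of degree two, the second derivatives of its product with the cut-off test function are bounded. They are supported on a set of measure $O(t^d)$, so their integral against $e(x)e(y)$ tends to zero.

Testing (\ref{wedge}) in $y$ against $\varphi$ gives $\nabla e\wedge F_\varphi=0$. Here $F_\varphi$ is a real polynomial field of degree at most two, with quadratic part $\Theta(x)n_\varphi$, where $n_\varphi=\langle\nabla e,\varphi\rangle$.

Suppose that all $n_\varphi$ are parallel. After a rotation, $e=e_0(x_1)$, and (\ref{wedge}) yields $(x_1-y_1)(x_2-y_2)e_0'(x_1)e_0'(y_1)=0$. The support of $e_0'$ is then one point, and $e$ is the indicator of a half-space.

Otherwise choose $\varphi_1,\varphi_2$ with independent $n_{\varphi_1},n_{\varphi_2}$. As $\Theta(x)$ is invertible for $x\ne0$, the polynomial $F_{\varphi_1}\wedge F_{\varphi_2}$ is not identically zero. Off its zero set ${\mathcal Z}$ we have $\nabla e=0$. A real algebraic set has a finite stratification into analytic manifolds \cite{BoCR}. So ${\mathcal Z}$ is an analytic hypersurface outside a closed set ${\mathcal Z}'$ of dimension at most $d-2$, which disconnects no domain. Let $\Gamma$ be the relatively open part of ${\mathcal Z}\setminus{\mathcal Z}'$ across which $e$ jumps. Then $e$ is locally constant off $\Gamma\cup{\mathcal Z}'$, and $\Gamma$ is nonempty. Near $\Gamma$, $\nabla e$ is a unit normal $\nu$ times surface measure. Hence (\ref{wedge}) says that
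\begin{align}\label{normals}
\nu(x)\ \mbox{is parallel to}\ \Theta(x-y)\nu(y)\qquad(x,y\in\Gamma,\ x\ne y).
\end{align}

If $d=2$, the second vector is parallel to the $x$-gradient of $(x-y)\cdot\nu(y)/|x-y|^2$. The level sets of this function are circles or a line through $y$. Thus a fixed short arc of $\Gamma$ lies on a circle or line through any other point $y\in\Gamma$. The arc determines that circle or line, which therefore contains $\Gamma$.

If $d=3$, use (\ref{normals}) twice to see that $\nu(y)$ is an eigenvector of $\Theta(x-y)^2$. The matrix $\Theta(z)^2$ equals $4|z|^4$ along $z$ and $|z|^4$ on $z^\perp$. So $x$ lies on the normal line or in the tangent plane at $y$. The points off that line are dense in $\Gamma$, so $\Gamma$ lies in the plane.

In both cases $e$ is constant on either side of the circle or hyperplane.
\end{proof}

Suppose now that $|\eps_n|\le M$ and $\kappa(\eps_n)\to0$, while $\delta(\eps_n)>\delta_0>0$. Every bounded operator satisfies $\limsup_{r\to0}\sup_x\|Y1_{B(x,r)}\|\le\en{Y}$. We can therefore choose rescalings $a_n=\eps_n(x_n+r_n\,\cdot)$ with two properties. Their mean-square distance on the unit ball from the elementary functions exceeds $\delta_0$. Their four commutators, multiplied on the right by $1_{B(0,n)}$, tend to zero in norm.

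By Lemma~\ref{noosc}, a subsequence converges in $L_{2,\rm loc}$ to some $a$. The multipliers converge strongly, so the real and imaginary parts of $a$ commute with those of $\tilde a$. By the spectral theorem, $e=1_U(a)$ commutes with $\tilde e$ for every Borel set $U\subset\C$. By Lemma~\ref{rigid} all these indicators are elementary. Three nonconstant elementary indicators cannot add up to one: their interfaces would have to coincide, and an interface has only two sides. Hence $a$ takes at most two values and is elementary, a contradiction. Together with (\ref{upper}) this proves the following.

\begin{proposition}\label{comm}
We have $\kappa(\eps)\le C\delta(\eps)^{\gamma_0}$. Conversely, if $|\eps_n|\le M$ and $\kappa(\eps_n)\to0$, then $\delta(\eps_n)\to0$. In particular, $\kappa(\eps)=0$ if and only if $\delta(\eps)=0$.
\end{proposition}

\section{Spectrum and regularizer}
We begin with an arbitrary medium. Let $\lambda\notin\Sigma$ and $\phi(z)=1/(z-\lambda)$ on $\Sigma$. Formula (\ref{W}) shows that $(\eps-\lambda)W+W(\eps-\lambda)=2S$. Multiplying by $S$ on the right, we get
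\begin{align}\label{sylv}
(\eps-\lambda)X+X(\tilde\eps-\lambda)=2I,\qquad\mbox{i.e.,}\qquad
X(m-\lambda)-I=\tfrac12[X,\eps].
\end{align}
In any $C^*$-algebra, $\|[\exp(iH),Y]\|\le\|[H,Y]\|$ for self-adjoint $H$. So (\ref{series}) and the series in (\ref{defect}) give
\begin{align}\label{small}
\en{X(m-\lambda)-I}\le C\|\phi\|_{C^3}\,\kappa(\eps).
\end{align}
If $|\lambda|\le M$, we can choose $\|\phi\|_{C^3}\le C\,\dist(\lambda,\Sigma)^{-4}$. When the right side of (\ref{small}) is less than one, $m-\lambda$ is Fredholm. Since $\|m\|\le M$ and $1\in\Sigma$, (\ref{tri}) shows that $\se(A)$ lies within $C\kappa(\eps)^{1/4}$ of $\Sigma$. If $\dist(0,\Sigma)\ge c>0$, then (\ref{defect}) and (\ref{small}) with $\lambda=0$ give $\en{RA-I}\le C(M,c)\kappa(\eps)$.

Conversely, take a sequence of such media, with fixed $M$ and $c$, for which $\en{RA-I}\to0$. By (\ref{W}) we may use one $\phi$ for all of them. Work in the $C^*$-algebra of bounded operator sequences modulo those whose essential norms tend to zero. There
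\[
Z=(Xm-I)Q=\tfrac12[X,\chi]Q
\]
satisfies $Z\chi=0$ by (\ref{defect}). Also $Z\bar\chi=0$, since $\bar\chi$ is a bounded multiple of $\chi$, and $ZQ=Z$. Thus $ZY=0$ for every product $Y$ of the factors $Q,\chi,\bar\chi$ that contains $\chi$ or $\bar\chi$. But $Z^*$ is in the closed span of such products. Hence $ZZ^*=0$, and
\begin{align}\label{XmQ}
XmQ=Q .
\end{align}

If $d=2$, rotation of the field vector by a right angle interchanges $P$ and $Q$. It commutes with $\eps$ and $\tilde\eps$, and so with $X$ and $m$. Therefore (\ref{XmQ}) implies $Xm=I$. By transposition $m$ is invertible, and $X=m^{-1}$.

If $d=3$, assume that each medium satisfies ${\rm Re}(\omega\eps)\ge c$ for some constant $|\omega|=1$. Passing to a subsequence along which these constants converge, we get ${\rm Re}(\omega m)\ge c$. Then (\ref{XmQ}) reads $WQ=m^{-1}Q$, so $PWQ=0$. Since $W$ equals its transpose, $QWP=0$ as well. Thus $X$ commutes with $S$. Averaging the first identity in (\ref{sylv}) with its conjugate by $S$ gives $mX+Xm=2I$. The spectra of $m$ and $-m$ are disjoint, so this equation has only one solution \cite{Ro}. Again $X=m^{-1}$.

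In both cases (\ref{sylv}) shows that $\eps$ commutes with $m^{-1}$, and so with $\tilde\eps$. By Fuglede's theorem the real and imaginary parts of these two normal elements commute. This means that $\kappa\to0$ along the sequence. Applying Proposition~\ref{comm} in both directions, we arrive at the main result.

\begin{theorem}\label{thA}
There is an absolute constant $\gamma>0$ with the following properties. Let $\eps$ be measurable, with $|\eps|\le M$ and $\eps-1$ compactly supported in $D$.
\begin{enumerate}
\item[{\rm(a)}] Every point of $\se(A)$ lies within $C(M)\delta(\eps)^\gamma$ of $\Sigma$.
\item[{\rm(b)}] Let $\dist(0,\Sigma)\ge c>0$, and define $R$ by {\rm(\ref{W})} and {\rm(\ref{R})} with $\phi(z)=1/z$ on $\Sigma$. Then
\[
\en{RA-I}\le C(M,c)\,\delta(\eps)^\gamma .
\]
\item[{\rm(c)}] In the setting of {\rm(b)}, suppose that $d=2$, or that $d=3$ and ${\rm Re}(\omega\eps)\ge c$ for a constant $|\omega|=1$. For every $\delta_0>0$ there is $t=t(M,c,\delta_0)>0$ such that $\en{RA-I}\le t$ implies $\delta(\eps)\le\delta_0$. In particular, $RA-I$ is compact if and only if $\delta(\eps)=0$.
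\end{enumerate}
\end{theorem}

Suppose next that $\delta(\eps)=0$, with no condition on $\Sigma$. Let ${\mathfrak A}$ be the $C^*$-algebra generated by $\eps$ and $S$. For a tangent $a=\lim\eps(x_n+r_n\,\cdot)$, put $U_nf=r_n^{-d/2}f((\cdot-x_n)/r_n)$. For $Y\in{\mathfrak A}$, the operators $U_n^*YU_n$ converge strongly to an operator $Y_a$. The map $Y\mapsto Y_a$ is the $*$-homomorphism that fixes $S$ and sends $\eps$ to $a$. It annihilates compact operators, because $U_n\to0$ weakly. Consequently
\begin{align}\label{incl}
\sigma(Y_a)\subset\se(Y).
\end{align}
By (\ref{rho}), $\rho_N(Y)\to0$ for all $Y\in{\mathfrak A}$. Any sequence of distinct dyadic cubes has a subsequence along which the rescaled $\eps$ converges to a tangent; for non-shrinking cubes this is the constant $1$. So $\tau(Y)=0$ if all $Y_a$ vanish. Letting first $N$ and then $L$ tend to infinity in (\ref{test}), we conclude that
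\begin{align}\label{crit}
Y\in{\mathfrak A}\mbox{ is compact}\quad\Longleftrightarrow\quad Y_a=0\mbox{ for every tangent }a .
\end{align}

Since $\kappa(\eps)=0$, the classes of $\eps$ and $\tilde\eps$ in the Calkin algebra are commuting normal elements. By (\ref{series}), $X=\phi(m)$ in that algebra. In the same way Lemma~\ref{images} gives $X_a=\phi(m_a)$, where $m_a$ is normal with spectrum in $\{\alpha,\beta,\frac12(\alpha+\beta)\}$. If $\phi$ vanishes on $\Lambda$, then $X$ is compact by (\ref{crit}). Hence $\se(m)\subset\Lambda$, and $\se(A)\subset\Lambda$ by (\ref{tri}). The opposite inclusion follows from (\ref{incl}), because by Lemma~\ref{images} the numbers $\alpha,\beta,\frac12(\alpha+\beta)$ are eigenvalues of $(A_0)_a$. Finally, if $\phi(z)=1/z$ on $\Lambda$, then $Xm\simeq I$, and (\ref{defect}) is compact. A left regularizer of a Fredholm operator is two-sided. We have proved the following.

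\begin{theorem}\label{thB}
If $\delta(\eps)=0$, then $\se(A)=\Lambda$. If moreover $0\notin\Lambda$ and $\phi(z)=1/z$ on $\Lambda$, then $RA-I$ and $AR-I$ are compact.
\end{theorem}

It remains to find the range of the reciprocal rule. Let $\eps'$ be another bounded permittivity whose contrast has compact support in $D$, and suppose that $A(\eps')A(\eps)\simeq I$. Rescaling at a common Lebesgue point $x$ gives $P+\eps'(x)\eps(x)Q=I$, so $\eps'\eps=1$ almost everywhere. For such a pair,
\begin{align}\label{recip}
I-A_0(\eps')A_0(\eps)=Z\chi,\qquad Z=Q\eps'P .
\end{align}
The function $\overline{\eps'}-1$ is a bounded multiple of $\chi$. So $Z\chi\simeq0$ implies $ZZ^*=Z(\overline{\eps'}-1)Q\simeq0$. Thus $Z$ and its transpose are compact. It follows that $S$ commutes modulo compact operators with $\eps'$, and hence with $\eps$ and $\bar\eps$. In particular $\kappa(\eps)=0$, so $\delta(\eps)=0$, and every tangent commutes with $Q$. The eigenvalue $\frac12$ in Lemma~\ref{images} forces every tangent to be constant, which means that $\eps\in{\rm VMO}$. Conversely, if $\eps\in{\rm VMO}$ and $\eps'=1/\eps$ is bounded, then all tangents are constant, and $Z$ is compact by (\ref{crit}).

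\begin{theorem}\label{thC}
Let $\eps,\eps'$ be bounded and measurable, with contrasts compactly supported in $D$. Then $A(\eps')A(\eps)-I$ is compact if and only if $\eps'\eps=1$ almost everywhere and $\eps\in{\rm VMO}$.
\end{theorem}

For continuous $\eps$ the set $\Lambda$ is the range of $\eps$, so Theorems~\ref{thB} and~\ref{thC} contain the spectral formula and the regularizer of \cite{ZB}. At a jump from $\alpha$ to $\beta$, with $\delta(\eps)=0$ and $1/\eps$ bounded, (\ref{incl}) and Lemma~\ref{images} place the point $(\alpha+\beta)^2/(4\alpha\beta)\ne1$ in the essential spectrum of $A(1/\eps)A(\eps)$. For $\beta=1$ and $\alpha>0$ this is the outer end of the segment that remains after regularization in the matrix analysis of \cite{ZB}.

Theorem~\ref{thB} also allows infinitely many interfaces. Give the discs $B((2^{-n},0),4^{-n})$, $n\ge3$, any bounded sequence of permittivities $\alpha_n$. A disc of radius $r$ meets at most one of those with $2^{-n}>8r$, and the others have total area $O(r^4)$. Hence $\delta(\eps)=0$, and $\se(A)$ is the closure of the set of numbers $1$, $\alpha_n$, and $(1+\alpha_n)/2$.

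\section{Preconditioning}
A regularizer is useful with the FFT if it requires few convolutions. Suppose that $\eps$ takes $k$ values $\alpha_j$, on sets with indicators $e_j$. Then (\ref{W}) is the finite sum
\[
W=\sum_{j=1}^k\phi\Big(\frac{\eps+\alpha_j}2\Big)Se_j ,
\]
and $R$ costs $k+1$ convolutions. In general, the error of truncating the series for $W$ decays faster than any power of the number of terms.

For the usual inhomogeneous objects there is also an exact formula of fixed cost. Let $\Gamma\subset D$ be a finite disjoint union of closed $C^1$ curves or surfaces. Let $\eps$ be uniformly continuous on each component of $\R^d\setminus\Gamma$, with one-sided limits $\eps_\pm$. Then $\delta(\eps)=0$, and Theorem~\ref{thB} gives
\[
\se(A)=\overline{\eps(\R^d\setminus\Gamma)}\cup\big\{\tfrac12(\eps_+(x)+\eps_-(x)):x\in\Gamma\big\}.
\]
Assume that zero is not in this set. Extend $2/(\eps_++\eps_-)$ from $\Gamma$ to a function $w\in C_c(D)$, and put
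\begin{align}\label{three}
R_1=I-w(A-I),\qquad R_2=R_1+A(1/\eps)(I-AR_1).
\end{align}
Then $I-R_2A=(I-A(1/\eps)A)(I-R_1A)$. By (\ref{recip}), the counterpart of this product on ${\mathcal H}$ is
\[
Y=Q\eps^{-1}P\chi\,(wm-I)Q\chi .
\]
The proof of (\ref{crit}) is unchanged if $w$ is added to the generators of ${\mathfrak A}$ and rescaled together with $\eps$. Its limits are constants. For a constant tangent, $Y_a=0$ because $PQ=0$. For a nonconstant one, $w$ tends to $2/(\alpha+\beta)$, and the factor $P\chi(wm-I)Q$ becomes a multiple of $PeQ(2T-I)=0$. Hence $Y$ is compact.

\begin{proposition}
For the piecewise continuous media just described, if $A$ is Fredholm, then the operator $R_2$ in {\rm(\ref{three})} is a regularizer. It requires three convolutions.
\end{proposition}

At a corner no finite formula of this kind can succeed. Let $d=2$. Suppose that, near the origin in $D$, $\eps$ equals $\alpha>0$ in a sector of opening $0<\vartheta<\pi$ and $\beta>0$ outside it, with $\alpha\ne\beta$. Put $k=\max\{\alpha/\beta,\beta/\alpha\}$. The equation
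\[
k\tan(s\vartheta/2)+\tan\big(s(\pi-\vartheta/2)\big)=0
\]
has a root $s\in(\pi/(2\pi-\vartheta),1)$, since its left side goes from $-\infty$ to a positive value on that interval. It is the transmission condition for the classical corner solution $v=r^s\Phi(\theta)$ of ${\rm div}(\eps\nabla v)=0$. This solution is even about the bisector if $\alpha>\beta$ and odd otherwise.

Let $\zeta$ be a radial cut-off with small support, equal to one near the origin, and let $u=(\nabla(\zeta v),0)$. Then $u\in L_2$, but $u\notin L_p$ for large $p$. The function ${\rm div}(\eps\nabla(\zeta v))$ is bounded with compact support, so $A_0\nabla(\zeta v)=Q\eps\nabla(\zeta v)$ is bounded. The operator $K$ in (\ref{die}) maps $L_2(D)$ into every $L_p(D)$, $p<\infty$. Thus $Au\in L_p(D)$ for all $p<\infty$.

Suppose that a regularizer $R'$ were bounded on all $L_p(D)$, $2\le p<\infty$. An operator that is compact on $L_2$ and bounded on $L_{p_1}$ is compact on $L_p$ for $2\le p<p_1$ \cite{Kr}. So $R'A$ would have index zero on both $L_2$ and its dense subspace $L_p$. Its kernels on the two spaces would then coincide, as would those of its adjoint. Consequently $R'Au\in L_p$ would imply $u\in L_p$, which is false.

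\begin{proposition}
If $d=2$ and $\eps$ has a corner between two different positive constants, then no finite sum of products of bounded multipliers and convolutions with Calder\'on--Zygmund or weakly singular kernels regularizes $A$.
\end{proposition}

This applies, for example, to the lossless square cylinder used as a test object in \cite{ZB}.

\section{Conclusions}
The reciprocal-permittivity regularizer works exactly for media of vanishing mean oscillation with bounded reciprocal. Dividing the Green's tensor by the two-point mean of the permittivity extends regularization to every Fredholm problem with $\delta(\eps)=0$. For these media the essential spectrum is given by the local values and the midpoints of the jumps. If the two-point means stay away from zero, and in three dimensions the half-plane condition holds, the same formula regularizes no other bounded measurable medium.

We have not optimized the exponent $\gamma$, and the converse in Theorem~\ref{thA} comes without an explicit rate. All results concern the continuous operator. We make no claim about the collocation matrices or about the running time of restarted GMRES.

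\end{document}
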